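\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\frakD}{\mathfrak{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\minrank}{minrk}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{{\bf A Kleitman Theorem for Orthogonal Representations and Minrank}}
\author{Claude}
\date{Autonomous unpublished manuscript}
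\maketitle

\begin{abstract}
How many nonempty subsets of a $d$-element set can be assigned nonzero vectors in $\R^t$ so that disjoint sets get orthogonal vectors?
We show that for $t \leq d$ the answer is exactly $2^d-2^{d-t}$, and that it stays the same for the minrank parameter over every field.
This extends Kleitman's 1966 theorem on unions of intersecting families. The proof rests on a correlation inequality for monotone subspace-valued functions.
As applications, we obtain an Erd\H{o}s--Ko--Rado theorem for minrank in a range of parameters that lets $t$ be linear in $d$, and we find the leading constant in the integrality gap of fractional upper bounds on the Shannon capacity. Namely, over every field, the largest gap of the orthogonality dimension and of the minrank on $n$-vertex graphs is $(1+o(1)) \ln n$.
\end{abstract}

\section{Introduction}

Let $G$ be a graph and let $\Fset$ be a field.
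An {\em orthogonal representation} of $G$ in $\Fset^t$ places at each vertex a vector that is not orthogonal to itself, in such a way that distinct non-adjacent vertices carry orthogonal vectors. (Over $\Cset$, either the bilinear or the Hermitian form may be used throughout.)
The least possible $t$ is the {\em orthogonality dimension} $\xi_\Fset(G)$.
This notion goes back to Lov\'asz~\cite{Lovasz79}, and its relaxation $\minrank_\Fset(G)$, recalled in Section~\ref{sec:minrank}, to Haemers~\cite{Haemers81}.
Both parameters are upper bounds on the Shannon capacity, and
\begin{equation}\label{eq:sandwich}
\alpha(G) \leq \minrank_\Fset(G) \leq \xi_\Fset(G) \leq \chi(\overline{G}).
\end{equation}

For a system $\calF$ of nonempty subsets of $[d]=\{1,\ldots,d\}$, the generalized Kneser graph $K(\calF)$ joins the disjoint pairs of members of $\calF$. Every graph is isomorphic to one of this form, and the system of all $s$-subsets gives the Kneser graph $K(d,s)$.
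Haviv~\cite{Haviv19} showed that two topological lower bounds on $\chi(K(\calF))$ remain valid for $\xi_\R(\overline{K(\calF)})$. He deduced that the largest integrality gap of the fractional real orthogonality dimension on $n$-vertex graphs has order $\log n$.
Alishahi and Meunier~\cite{AM21} extended the bounds to all fields and, with the loss of a factor of $2$, to the minrank.

In these works the set system is given and the dimension is to be estimated.
We ask the reverse question: {\em how large can $\calF$ be if $\overline{K(\calF)}$ has an orthogonal representation of dimension $t$?}
For colorings the answer is classical. A $t$-coloring of $K(\calF)$ writes $\calF$ as a union of $t$ intersecting families, and Kleitman~\cite{Kleitman66} proved that such a union has at most $2^d-2^{d-t}$ members.
His proof applies a correlation inequality to the color classes.
An orthogonal representation has no color classes, and turning it into a coloring may require a number of colors exponential in $t$ (see~\cite[Section~5.4]{AM21}).

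\subsection{The Largest Set Systems of a Given Dimension}

We show that Kleitman's bound nevertheless holds unchanged, even for the minrank.
Let $\mu_p$ be the distribution of a random subset of $[d]$ that contains each element independently with probability $p$, and let $i(\calF)$ be the number of subsets of $[d]$ that contain no member of $\calF$.

\begin{theorem}\label{thm:main}
Let $\Fset$ be a field, let $1 \leq t \leq d$ be integers, and let $\calF$ be a system of nonempty subsets of $[d]$ with $\minrank_\Fset(\overline{K(\calF)}) \leq t$. Then,
\begin{enumerate}
  \item\label{itm:count} $i(\calF) \geq 2^{d-t}$, and in particular $|\calF| \leq 2^d-2^{d-t}$, and
  \item\label{itm:biased} $\mu_p(\calF) \leq 1-(1-p)^t$ for every $0<p<\frac12$, with equality only if $\calF$ consists of all the sets that meet some fixed $t$-subset of $[d]$.
\end{enumerate}
\end{theorem}
\noindent
The sets that meet $[t]$ form a union of $t$ intersecting families. Hence, by~\eqref{eq:sandwich}, the theorem is tight for both $\minrank_\Fset$ and $\xi_\Fset$.

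Item~\ref{itm:count} can also be read as a general lower bound,
\[\minrank_\Fset(\overline{K(\calF)}) \geq d-\log_2 i(\calF).\]
For $K(d,s)$ with $d \geq 2s$ the right-hand side is at least $(1-H(s/d))d$, where $H$ is the binary entropy function. When $d=(2+\eps)s$ for a fixed $\eps>0$ this is linear in $d$, which is all that the logarithmic gap of~\cite{Haviv19} requires. So that gap has a proof with no topology.

Our main tool is the following inequality.
A map from the subsets of $[d]$ to the subspaces of a vector space is {\em increasing} if it preserves inclusion, {\em decreasing} if it reverses inclusion, and {\em monotone} in either case.

\begin{theorem}\label{thm:harris}
Let $V$ be a $t$-dimensional vector space over a field, let $W$ be a monotone map from the subsets of $[d]$ to the subspaces of $V$, and let $p,\lambda \in [0,1]$.
Suppose that $\E_{X \sim \mu_p}[\dim (W(X) \cap U)] \leq \lambda \dim U$ for every subspace $U$ of $V$. Then,
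\[ \Pr_{X \sim \mu_p} [W(X)=\{0\}] \geq (1-\lambda)^t.\]
\end{theorem}
\noindent
If every $W(X)$ is spanned by vectors of one fixed basis, the conclusion follows from the Harris--Kleitman inequality applied to $t$ monotone events.
The proof of the general case uses the slopes of Harder and Narasimhan~\cite{HN75}. Its new step is a convexity property of these slopes (Lemma~\ref{lemma:convex}).

\subsection{Applications}

\subsubsection{Uniform Set Systems}

Erd\H{o}s asked how large a union of $t$ intersecting families of $s$-subsets of $[d]$ can be.
Following Frankl and F\"uredi~\cite{FF86}, Ellis and Lifshitz~\cite{EL19} proved that the answer is $\binom{d}{s}-\binom{d-t}{s}$ for $d \geq 2s+C(t) \cdot s^{2/3}$.
Since minrank at most $t$ rules out $t+1$ pairwise disjoint sets, Frankl's theorem on matchings~\cite{Frankl13} gives the same bound for the minrank if $d \geq (2t+1)s-t$. The absence of such a matching says nothing once $t \geq d/s$, and the next result goes well past that point.

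\begin{corollary}\label{cor:uniform}
Let $d,s,t$ be positive integers with $2^{d-t-s} \geq \sum_{j<s}\binom{d}{j}$, and let $\Fset$ be a field.
If $\calF$ is a system of $s$-subsets of $[d]$ with $\minrank_\Fset(\overline{K(\calF)}) \leq t$, then $|\calF| \leq \binom{d}{s}-\binom{d-t}{s}$.
\end{corollary}
\noindent
The $s$-subsets that meet $[t]$ attain the bound.
The condition holds if $s \leq d$ and $t \leq d-s \log_2 (2ed/s)$, for example if $s \leq d/5$ and $t \leq d/25$. Unlike~\cite{EL19}, it does not cover $d$ close to $2s$.

\subsubsection{Shannon Capacity}

Hu, Tamo, and Shayevitz~\cite{HuTS18} associated with a non-negative graph parameter $f$ the fractional parameter
\begin{equation}\label{eq:LP}
f^*(G) = \min_q \sum_{S} q(S) \cdot f(G[S]).
\end{equation}
Here $S$ runs over the nonempty vertex sets of $G$, and $q$ over the non-negative weights with $\sum_{S \ni x} q(S) \geq 1$ for every vertex $x$.
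They showed that if $f$ is a sub-multiplicative upper bound on the independence number, as $\xi_\Fset$ and $\minrank_\Fset$ are, then $f^* \leq f$ still bounds the Shannon capacity.
If $f$ equals $1$ on complete graphs, then restricting $q$ to cliques gives $f^*(G) \leq \chi_f(\overline{G})$, where $\chi_f$ is the fractional chromatic number.

For $f=\xi_\Fset$ and $f=\minrank_\Fset$, the maximum of $f(G)/f^*(G)$ over $n$-vertex graphs is known up to a constant factor~\cite{Haviv19,AM21}. We determine it asymptotically by means of the following theorem.

\begin{theorem}\label{thm:gap}
For every $\delta>0$ there exists $c>0$ for which the following holds. For every field $\Fset$, integer $n$, and real $k$ with $k \geq c$ and $n/k \geq c$, some $n$-vertex graph $G$ satisfies
\[ \chi_f(\overline{G}) \leq k \mbox{~~~~and~~~~} \minrank_\Fset(G) \geq (1-\delta) \cdot k \ln (n/k).\]
\end{theorem}

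\begin{corollary}\label{cor:gap}
Let $f$ be $\minrank_\Fset$ or $\xi_\Fset$ for a field $\Fset$, or the clique cover number. Then,
\begin{enumerate}
  \item the maximum of $f(G)$ over the $n$-vertex graphs with $f^*(G) \leq k$ is $(1+o(1)) \cdot k \ln(n/k)$ as both $k$ and $n/k$ tend to infinity, and
  \item the maximum of $f(G)/f^*(G)$ over all $n$-vertex graphs is $(1+o(1)) \cdot \ln n$.
\end{enumerate}
\end{corollary}
\noindent
Thus the leading constant in Lov\'asz's inequality $\chi \leq (1+\ln n) \chi_f$~\cite{Lovasz75} cannot be lowered even if $\chi$ is replaced by the minrank of the complement.
The Kneser graphs used in~\cite{Haviv19} do not reach this constant, since they satisfy $\chi/\chi_f \leq 1+\frac12 \ln n$.
Our graphs are built from random set systems, so they are not explicit, and their minrank is far above the topological bounds (see Remark~\ref{remark:topology}). We do not determine the constant for a fixed $k$, such as $k=3$.

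\subsection{Outline}
Section~\ref{sec:prelim} collects the known facts that we use.
Section~\ref{sec:main} contains the proofs of Theorems~\ref{thm:harris} and~\ref{thm:main} and of Corollary~\ref{cor:uniform}.
Section~\ref{sec:gap} is devoted to Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Monotone Set Systems}

A system of subsets of $[d]$ is a {\em down-set} if it is closed under taking subsets, and an {\em up-set} if it is closed under taking supersets.

\begin{theorem}[Harris--Kleitman Inequality~\cite{Harris60,Kleitman66}]\label{thm:HK}
For every $p \in [0,1]$ and all down-sets $\calD_1$ and $\calD_2$, $\mu_p(\calD_1 \cap \calD_2) \geq \mu_p(\calD_1) \cdot \mu_p(\calD_2)$.
\end{theorem}

\begin{lemma}[{\cite[Lemma~2.7]{EKL19}}]\label{lemma:bias}
Let $t$ be a positive integer, let $0<p<\frac12$, and let $\calU$ be an up-set with $\mu_{1/2}(\calU) \leq 1-2^{-t}$.
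Then $\mu_p(\calU) \leq 1-(1-p)^t$, with equality only if $\calU$ consists of all the sets that meet some fixed $t$-set.
\end{lemma}

In the colexicographic order, $A$ precedes $B$ if the largest element of their symmetric difference lies in $B$.

\begin{theorem}[Kruskal--Katona Theorem~\cite{Kruskal63,Katona68}]\label{thm:KK}
Let $\calD$ be a down-set with $m_j$ members of size $j$ for each $j$. Then the system formed by the first $m_j$ sets of size $j$ in the colexicographic order, for all $j$, is a down-set as well.
\end{theorem}

\subsection{Minrank}\label{sec:minrank}

\begin{definition}
The {\em minrank} $\minrank_\Fset(G)$ of a graph $G$ is the least rank of a matrix over $\Fset$, with rows and columns indexed by the vertices, whose diagonal entries are nonzero and whose entries at pairs of distinct non-adjacent vertices are zero.
\end{definition}

The minrank does not increase on passing to an induced subgraph. It is additive over disjoint unions, because the matrices in question are then block diagonal.
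Apart from this, we use only the following standard property (see~\cite[Lemma~5]{AM21}).

\begin{claim}\label{claim:indep}
If $\emptyset \notin \calF$ and $\minrank_\Fset(\overline{K(\calF)}) \leq t$, then there are vectors $u_A \in \Fset^t$, $A \in \calF$, such that
\begin{equation}\label{eq:indep}
u_B \notin \Span \{ u_A \mid A \in \calF,~A \cap B = \emptyset\} \mbox{~~~for every $B \in \calF$}.
\end{equation}
\end{claim}

\begin{proof}
Write the entries of a suitable matrix of rank at most $t$ as $u_A^T v_B$ with $u_A,v_B \in \Fset^t$. The linear function $u \mapsto u^T v_B$ vanishes on the span in~\eqref{eq:indep} but not at $u_B$.
\end{proof}

To count configurations of vectors over a possibly infinite field we use zero-patterns, as was done for the minrank of random graphs in~\cite{ABGMM20}.
The {\em zero-pattern} of a list of polynomials at a point records which of them vanish there.

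\begin{theorem}[\cite{RBG01}]\label{thm:RBG}
A list of $m$ polynomials of degree at most $\Delta$ in $\nu$ variables over a field has at most $\binom{m\Delta+\nu}{\nu} \leq (m\Delta+1)^\nu$ zero-patterns.
\end{theorem}

\section{The Largest Set Systems of a Given Dimension}\label{sec:main}

For orthogonal representations over $\R$, Item~\ref{itm:count} of Theorem~\ref{thm:main} has a short proof that motivates what follows.
Let $Q(X)$ be the orthogonal projection onto the orthogonal complement of the vectors of the members of $\calF$ contained in $X$. Then $\det Q(X)$ is $1$ if $X$ contains no member of $\calF$ and is $0$ otherwise.
Since $Q(X)+Q([d] \setminus X) \succeq I$, a uniformly random $X$ satisfies $\E[Q(X)] \succeq \frac12 I$.
If $Q_0 \succeq Q_1 \succeq 0$, then $\det((1-x)Q_0+xQ_1)$ has the form $\det Q_0 \cdot \prod_i (1-\gamma_i x)$ with $\gamma_i \in [0,1]$, so it is convex on $[0,1]$.
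Averaging over one element of $[d]$ at a time therefore gives
\[\E[\det Q(X)] \geq \det \E[Q(X)] \geq 2^{-t}.\]
Over a general field we need a substitute for the eigenvalues of an averaged projection.

\subsection{Proof of Theorem~\ref{thm:harris}}

The case $t=0$ is trivial, so let $V$ have dimension $t \geq 1$.
Let $W$ be a random subspace of $V$ defined on a finite probability space, and put $h(U)=\E[\dim(W \cap U)]$ for every subspace $U$. The function $h$ takes finitely many values.
The spaces $W \cap U$ and $W \cap U'$ intersect in $W \cap U \cap U'$, and their sum lies in $W \cap (U+U')$. Hence,
\begin{equation}\label{eq:super}
h(U)+h(U') \leq h(U \cap U')+h(U+U').
\end{equation}

Let $P:[0,t] \rightarrow \R$ be the least concave function with $P(\dim U) \geq h(U)$ for all $U$.
The {\em slopes} of $W$ are the numbers $\lambda_i=P(i)-P(i-1)$ for $i \in [t]$. They are non-increasing, and since $P(0)=0$,
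\begin{equation}\label{eq:top}
\lambda_1 = \max_{U \neq \{0\}} \frac{h(U)}{\dim U} \leq 1.
\end{equation}
We set $\lambda_0=\infty$ and $\lambda_{t+1}=-\infty$, and define
\[\Phi(W) = \prod_{i=1}^{t}(1-\lambda_i).\]
For a real $\theta$, call a subspace {\em $\theta$-optimal} if it maximizes $h(U)-\theta \dim U$.
The next claim is the usual construction of the Harder--Narasimhan filtration (see, e.g.,~\cite{Cornut17}), and we include its short proof.

\begin{claim}\label{claim:HN}
The following hold.
\begin{enumerate}
  \item\label{HN:1} If $U$ is $\theta$-optimal, then $h(U)=P(\dim U)$.
  \item\label{HN:2} If $U$ is $\theta$-optimal, $U'$ is $\theta'$-optimal, and $\theta>\theta'$, then $U \subseteq U'$.
  \item\label{HN:3} If $\lambda_j>\theta>\lambda_{j+1}$, then the $\theta$-optimal subspace is unique and has dimension $j$.
\end{enumerate}
\end{claim}

\begin{proof}
An affine function lies above all the points $(\dim U,h(U))$ exactly when it lies above $P$. So $\max_U (h(U)-\theta \dim U) = \max_z (P(z)-\theta z)$. It follows that $U$ is $\theta$-optimal if and only if $h(U)=P(\dim U)$ and $z=\dim U$ maximizes $P(z)-\theta z$. This gives Item~\ref{HN:1}.

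For Item~\ref{HN:2}, put $m=\dim U-\dim(U \cap U')=\dim(U+U')-\dim U'$. Optimality and~\eqref{eq:super} yield
\[\theta m \leq h(U)-h(U \cap U') \leq h(U+U')-h(U') \leq \theta' m,\]
so $m=0$.

If $\lambda_j>\theta>\lambda_{j+1}$, then $j$ is the only maximizer of $P(z)-\theta z$. Thus the $\theta$-optimal subspaces have dimension $j$ and are the same for all $\theta$ in this open interval. By Item~\ref{HN:2}, any two of them contain each other.
\end{proof}

\begin{lemma}\label{lemma:convex}
Let $W_0 \subseteq W_1$ be random subspaces of $V$ on a common finite probability space.
For $x \in [0,1]$, let $W_x$ be $W_1$ with probability $x$ and $W_0$ otherwise, according to an independent coin.
Then $\varphi(x)=\Phi(W_x)$ is convex on $[0,1]$.
\end{lemma}

\begin{proof}
Write $h_x$, $P_x$, and $\lambda_i(x)$ for the objects associated with $W_x$, so that $h_x=(1-x)h_0+xh_1$.
There are only finitely many triples $(\dim U,h_0(U),h_1(U))$.
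The number $P_x(j)$ is the largest height over $j$ of a segment, possibly degenerate, that joins two of the points $(\dim U,h_x(U))$. It is therefore a maximum of finitely many affine functions of $x$.
So each $\lambda_i$ is continuous and piecewise affine, with finitely many pieces.

Fix $y \in (0,1)$. Partition $[t]$ into the maximal blocks $I_a=\{j_{a-1}+1,\ldots,j_a\}$ on which $\lambda_i(y)$ is constant, where $0=j_0<\cdots<j_r=t$. Put $\sigma_a(x)=\sum_{i \in I_a}\lambda_i(x)$.
We claim that each $\sigma_a$ is affine and non-decreasing in a neighborhood of $y$.

For $0 \leq a \leq r$, choose $\theta_a$ with $\lambda_{j_a}(y)>\theta_a>\lambda_{j_a+1}(y)$, and let $U_a$ be the unique $\theta_a$-optimal subspace for $h_y$. By Claim~\ref{claim:HN}, $\dim U_a=j_a$ and $U_0 \subseteq \cdots \subseteq U_r$.
As $U_a$ is the unique maximizer and the number of triples is finite, $U_a$ remains $\theta_a$-optimal for $h_x$ when $x$ is close to $y$. For such $x$ we get $P_x(j_a)=h_x(U_a)$, and so
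\[\sigma_a(x)=h_x(U_a)-h_x(U_{a-1}).\]
This is an affine function with derivative $g(U_a)-g(U_{a-1})$, where $g=h_1-h_0$.
Since $W_0 \subseteq W_1$, the number $g(U)$ is the expected dimension of the image of $W_1 \cap U$ in $V/W_0$. This cannot decrease when $U$ grows, so the derivative is non-negative, as claimed.

We next show that $\varphi$ is differentiable at $y$. Its two one-sided derivatives are
\[ -\sum_{i=1}^{t} \lambda_i'(y^{\pm}) \prod_{j \neq i}(1-\lambda_j(y)).\]
The product has the same value $c_a$ for all $i \in I_a$. Hence both derivatives equal $-\sum_a c_a \sigma'_a(y)$.

Finally, divide $[0,1]$ into finitely many intervals, in the interior of each of which all the $\lambda_i$ are affine and the blocks do not change.
There $\lambda_i=\sigma_a/|I_a|$ for $i \in I_a$, so $\lambda_i$ is non-decreasing, and $\lambda_i \leq 1$ by~\eqref{eq:top}.
On each interval, then, $\varphi$ is a product of non-negative non-increasing affine functions, and thus $\varphi'' \geq 0$.
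Since the one-sided derivatives agree where the intervals meet, $\varphi$ is convex on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harris}]
Replacing $X$ by its complement and $p$ by $1-p$ if necessary, we may assume that $W$ is increasing.
We prove by induction on $d$ that every increasing map $W$ satisfies
\[\Pr[W(X)=\{0\}] \geq \Phi(W(X)),\]
where $W(X)$ is viewed as a random subspace. This suffices, because by~\eqref{eq:top} the hypothesis of the theorem makes every slope at most $\lambda$.

If $d=0$, then $W(X)$ is a fixed subspace. If it is zero, all the slopes are $0$ and both sides are $1$. Otherwise $\lambda_1=1$ and both sides are $0$.
For $d \geq 1$, put $W_0=W(X \setminus \{d\})$ and $W_1=W(X \cup \{d\})$. These are increasing functions of $X \cap [d-1]$ with $W_0 \subseteq W_1$, and $W(X)$ is distributed as $W_p$. By induction and Lemma~\ref{lemma:convex},
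\[\Pr[W(X)=\{0\}] \geq (1-p) \cdot \Phi(W_0)+p \cdot \Phi(W_1) \geq \Phi(W_p). \qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The map that arises from a bound on the minrank need not satisfy the hypothesis of Theorem~\ref{thm:harris} with $\lambda=\frac12$. The next lemma applies to every monotone map, by splitting the space into two parts.

\begin{lemma}\label{lemma:split}
Let $W$ be a monotone map from the subsets of $[d]$ to the subspaces of a $t$-dimensional space $V$, let $X \sim \mu_p$, and let $0<\lambda<1$.
There exists a subspace $U$, with quotient map $\pi:V \rightarrow V/U$, such that
\begin{enumerate}
  \item\label{split:1} $\E[\dim(\pi(W(X)) \cap Z)] \leq \lambda \dim Z$ for every subspace $Z$ of $V/U$,
  \item\label{split:2} $\Pr[W(X) \subseteq U] \geq (1-\lambda)^{t-\dim U}$, and
  \item\label{split:3} $\Pr[U \subseteq W(X)] \geq \lambda^{\dim U}$.
\end{enumerate}
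\end{lemma}

\begin{proof}
Let $h$ be the function associated with $W(X)$, and let $U$ be $\lambda$-optimal.
For a subspace $Z$ of $V/U$, put $\widetilde{Z}=\pi^{-1}(Z)$. Then $\pi(W(X)) \cap Z=\pi(W(X) \cap \widetilde{Z})$, and the expected dimension of this space is $h(\widetilde{Z})-h(U)$. By optimality this is at most $\lambda \dim Z$, which proves Item~\ref{split:1}.
Item~\ref{split:2} follows by applying Theorem~\ref{thm:harris} to $\pi(W(X))$.

For a subspace $Z$ of $U$, let $Z^\circ$ denote its annihilator in the dual space $U^*$. Every subspace of $U^*$ has this form.
The map $W'(X)=(W(X) \cap U)^\circ$ is monotone, and
\begin{align*}
\dim(W'(X) \cap Z^\circ) &= \dim U-\dim\big((W(X) \cap U)+Z\big)\\
&= \dim Z^\circ-\dim(W(X) \cap U)+\dim(W(X) \cap Z).
\end{align*}
Optimality gives $h(U)-h(Z) \geq \lambda \dim Z^\circ$, so the expectation of this quantity is at most $(1-\lambda)\dim Z^\circ$.
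By Theorem~\ref{thm:harris}, $W'(X)=\{0\}$ with probability at least $\lambda^{\dim U}$. This is the event in Item~\ref{split:3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take vectors $u_A \in \Fset^t$ as in Claim~\ref{claim:indep}, and consider the increasing map
\[W(X)=\Span\{u_A \mid A \in \calF,~A \subseteq X\}.\]
Let $U$ be given by Lemma~\ref{lemma:split} for $p=\lambda=\frac12$. The systems
\[\calD_1=\{X \mid W(X) \subseteq U\} \mbox{~~~~and~~~~} \calD_2=\{X \mid U \subseteq W([d] \setminus X)\}\]
are down-sets. Since complementation preserves $\mu_{1/2}$, their measures are at least $2^{-(t-\dim U)}$ and $2^{-\dim U}$ respectively. By Theorem~\ref{thm:HK}, $|\calD_1 \cap \calD_2| \geq 2^{d-t}$.

If a set $X \in \calD_1 \cap \calD_2$ contained some $B \in \calF$, we would have $u_B \in W(X) \subseteq W([d] \setminus X)$. The last space is spanned by vectors of sets disjoint from $B$, so this contradicts~\eqref{eq:indep}. This proves Item~\ref{itm:count}.

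By Item~\ref{itm:count}, the up-set $\calU \supseteq \calF$ of all the sets that contain a member of $\calF$ satisfies $\mu_{1/2}(\calU) \leq 1-2^{-t}$. Item~\ref{itm:biased} now follows from Lemma~\ref{lemma:bias}, since equality forces $\calF=\calU$.
\end{proof}

\subsubsection{Uniform Set Systems}

We pass to a single layer with the Kruskal--Katona theorem, which plays a similar role in~\cite{EKL19,EL19}.

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Put $r=d-t$, and note that the hypothesis implies $r \geq s$.
Let $\calD$ be the down-set of the subsets of $[d]$ that contain no member of $\calF$.
If the corollary fails, then $\calD$ has fewer than $\binom{r}{s}$ members of size $s$.
Let $\calD'$ be the down-set obtained from $\calD$ by Theorem~\ref{thm:KK}. Its members of size $s$ lie in $[r]$ and differ from $T=\{r-s+1,\ldots,r\}$.
So every member of $\calD'$ of size at least $s$ is a nonempty subset of $[r]$ that does not contain $T$. It follows that
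\[ i(\calF)=|\calD'| \leq \sum_{j<s}\binom{d}{j}+2^r-2^{r-s}-1<2^r,\]
contrary to Theorem~\ref{thm:main}.
\end{proof}

\section{The Integrality Gap of Fractional Bounds on the Shannon Capacity}\label{sec:gap}

\subsection{Upper Bound}

A graph parameter $f$ is {\em sub-additive} if $f(G) \leq f(G[S_1])+f(G[S_2])$ whenever $S_1$ and $S_2$ together cover the vertices of $G$. The three parameters of Corollary~\ref{cor:gap} have this property, as one sees by taking direct sums.
The following lemma is the standard randomized rounding argument, used in~\cite{Haviv19}, with attention to the constant.

\begin{lemma}\label{lemma:upper}
Let $f$ be a non-negative sub-additive parameter that equals $1$ on the one-vertex graph. If $G$ has $n$ vertices, $0<k \leq n$, and $f^*(G) \leq k$, then $f(G) \leq k\ln(n/k)+k$.
\end{lemma}

\begin{proof}
Let $q$ attain the minimum in~\eqref{eq:LP}, and put $\theta=\ln(n/k)$. Select each set $S$ independently with probability $1-e^{-\theta q(S)} \leq \theta q(S)$, and then add each uncovered vertex as a singleton. A vertex is added with probability at most $e^{-\theta}=k/n$. So the expected sum of $f$ over the resulting cover is at most $\theta k+k$, and by sub-additivity the sum is never less than $f(G)$.
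\end{proof}

\subsection{Lower Bound}

By Theorem~\ref{thm:main}, a set drawn from $\mu_p$ falls outside any given system of minrank at most $t$ with probability at least $(1-p)^t$. This suggests that $n$ random sets should require $t \approx p^{-1}\ln n$.
There are too many systems for a union bound, so we first show that a small collection of witnesses serves all of them, at almost no cost in the exponent.
We borrow the idea of a short, greedily chosen fingerprint from the container method~\cite{KW82,BMS15,ST15}.

\begin{theorem}\label{thm:container}
For every $0<\eps \leq 1$ there exists $p_0>0$ such that for every $0<p \leq p_0$, all positive integers $d$ and $t$, and every field $\Fset$, there is a collection $\frakD$ of set systems on $[d]$ with the following properties.
\begin{enumerate}
  \item\label{con:1} Every system $\calF$ of nonempty subsets of $[d]$ with $\minrank_\Fset(\overline{K(\calF)}) \leq t$ satisfies $\calF \cap \calD=\emptyset$ for some $\calD \in \frakD$.
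  \item\label{con:2} Every $\calD \in \frakD$ satisfies $\mu_p(\calD) \geq (1-p)^{(1+\eps)t}$.
  \item\label{con:3} $\log_2 |\frakD| \leq 250 \cdot d \, t^6 p^{-8} e^{\eps p d}$.
\end{enumerate}
\end{theorem}

We begin with the definition of $\frakD$.
Put $q_0=\eps/8$, and choose $0<p_0 \leq q_0$ so that $(2p/q_0)^{1+\eps} \leq p/2$ for all $0<p \leq p_0$. Let
\[V=\Fset^t,~~~~~~\eta=\frac{p^4}{4t} \cdot e^{-4pq_0d},~~~~~~L=\lceil t/\eta \rceil.\]
A {\em fingerprint} is a sequence of $L$ pairs $(A_j,w_j)$ with $A_j \subseteq [d]$ and $w_j \in V$. It defines the decreasing map
\[S(C)=\Span\{w_j \mid A_j \cap C=\emptyset\}.\]
For $X \subseteq [d]$, call a vector $u \in V$ {\em $X$-admissible} if
\[\Pr_{C \sim \mu_p}[C \cap X=\emptyset \mbox{ and } u \notin S(C)] \leq \eta,\]
and let $Y(X)$ be the span of the $X$-admissible vectors. The map $Y$ is increasing.
The collection $\frakD$ consists of the systems
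\[\calD=\{B \subseteq [d] \mid Y(B) \subseteq S(B)\}\]
obtained from all possible fingerprints.

\begin{proof}[Proof of Theorem~\ref{thm:container}, Item~\ref{con:1}]
Take vectors $u_A$ as in Claim~\ref{claim:indep}, and start from the empty sequence.
As long as there is some $A \in \calF$ for which $u_A$ is not $A$-admissible with respect to the current sequence, append $(A,u_A)$.
Each step raises $\E_{C \sim \mu_p}[\dim S(C)]$ by more than $\eta$, so there are at most $L$ steps. Pad the sequence to length $L$ with pairs $(\emptyset,0)$.
Now every $B \in \calF$ satisfies $u_B \in Y(B)$, whereas $u_B \notin S(B)$ by~\eqref{eq:indep}. Hence $B \notin \calD$.
\end{proof}

For the second item, fix an arbitrary fingerprint.

\begin{claim}\label{claim:error}
Let $0<q \leq q_0$, and let $X \sim \mu_q$ and $C \sim \mu_p$ be independent. Then
\[\Pr[Y(X \setminus C) \not\subseteq S(C)] \leq p^2/2.\]
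\end{claim}

\begin{proof}
Let $\mathcal{E}$ be the event that $X \cap C=\emptyset$ and $Y(X) \not\subseteq S(C)$.
For each value of $X$, the space $Y(X)$ is spanned by at most $t$ vectors that are $X$-admissible, so $\Pr[\mathcal{E}] \leq t\eta$.
For disjoint sets $X'$ and $C'$ we have
\[\Pr[X \setminus C=X' \mbox{ and } C=C']=\mu_q(X') \cdot \mu_p(C') \cdot (1-q)^{-|C'|}.\]
The probability in the claim is therefore $\E[\mathbf{1}_{\mathcal{E}} \cdot (1-q)^{-|C|}]$.
Since $q \leq \frac18$, we have $(1-q)^{-2} \leq 1+4q$, and thus $\E[(1-q)^{-2|C|}] \leq (1+4pq)^d \leq e^{4pq_0d}$.
By the Cauchy--Schwarz inequality, the probability is at most $(t\eta \cdot e^{4pq_0d})^{1/2}=p^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:container}, Item~\ref{con:2}]
Apply Lemma~\ref{lemma:split} to the map $S$ and the distribution $\mu_p$ with $\lambda=(1-p)^{1+\eps}$, and let $U$ and $\pi$ be as given there.
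Fix a subspace $Z$ of $V/U$, and define
\[a(q)=\E_{X \sim \mu_q}[\dim(\pi(Y(X)) \cap Z)].\]
Let $q$, $X$, and $C$ be as in Claim~\ref{claim:error}, so that $X \setminus C \sim \mu_{(1-p)q}$. Whenever $Y(X \setminus C) \subseteq S(C)$, we have
\[\pi(Y(X \setminus C)) \cap Z \subseteq \pi(S(C)) \cap \big(\pi(Y(X)) \cap Z\big).\]
For each value of $X$, apply Item~\ref{split:1} of Lemma~\ref{lemma:split} to the subspace $\pi(Y(X)) \cap Z$. Together with Claim~\ref{claim:error}, this gives
\begin{equation}\label{eq:rec}
a((1-p)q) \leq \lambda \cdot a(q)+\frac{p^2}{2}\dim Z \mbox{~~~~for all $0<q \leq q_0$}.
\end{equation}

Let $J \geq 0$ be the largest integer with $p(1-p)^{-J} \leq q_0$. Then $(1-p)^J \leq 2p/q_0$, so $\lambda^J \leq p/2$ by the choice of $p_0$.
Apply~\eqref{eq:rec} $J$ times, starting from $q=p(1-p)^{-J}$. As $a(q) \leq \dim Z$ and $1-\lambda \geq p$, we obtain
\[a(p) \leq \Big(\lambda^J+\frac{p^2}{2(1-\lambda)}\Big)\dim Z \leq p \dim Z.\]
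This holds for every $Z$, so Theorem~\ref{thm:harris} applies to the map $B \mapsto \pi(Y(B))$ and yields
\[\mu_p(\{B \mid Y(B) \subseteq U\}) \geq (1-p)^{t-\dim U} \geq \lambda^{t-\dim U}.\]
By Item~\ref{split:3} of Lemma~\ref{lemma:split}, we also have $\mu_p(\{B \mid U \subseteq S(B)\}) \geq \lambda^{\dim U}$.
These two systems are down-sets whose intersection lies in $\calD$. Theorem~\ref{thm:HK} gives $\mu_p(\calD) \geq \lambda^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:container}, Item~\ref{con:3}]
Call a subspace {\em closed} if it is an intersection of spaces of the form $S(C)$, where the empty intersection is $V$. Since $\dim V=t$, at most $t$ spaces are ever needed.
We claim that $B \notin \calD$ if and only if there is a closed subspace $R \not\subseteq S(B)$ with
\[\Pr_{C \sim \mu_p}[C \cap B=\emptyset \mbox{ and } R \not\subseteq S(C)] \leq \eta.\]
Given such an $R$, any vector of $R \setminus S(B)$ is $B$-admissible, so $B \notin \calD$.
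Conversely, if $B \notin \calD$, there is a $B$-admissible vector $u \notin S(B)$. We may then take $R$ to be the smallest closed subspace containing $u$, because it lies in $S(C)$ exactly when $u$ does.
It follows that $\calD$ is determined by the numbers $\dim(S(C_1) \cap \cdots \cap S(C_r))$, where $r=t+1$ and $C_1,\ldots,C_r$ range over all subsets of $[d]$, with repetitions allowed.

Fix the sets $A_1,\ldots,A_L$, for which there are $2^{dL}$ choices, and regard the $tL$ coordinates of $w_1,\ldots,w_L$ as variables.
Given $C_1,\ldots,C_r$, let $M_i$ be the $t \times L$ matrix whose $j$th column is $w_j$ if $A_j \cap C_i=\emptyset$ and is zero otherwise. Put
\[N=\begin{pmatrix} I_t & M_1 & & \\ \vdots & & \ddots & \\ I_t & & & M_r \end{pmatrix}.\]
The column space of $N$ is the sum of the diagonal of $V^r$ and $S(C_1) \oplus \cdots \oplus S(C_r)$, so
\[\rank N=t+\sum_{i=1}^{r}\rank M_i-\dim(S(C_1) \cap \cdots \cap S(C_r)).\]
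Each $M_i$ is a submatrix of $N$. Hence $\calD$ is determined by the zero-pattern of all the minors of all the matrices $N$.

These minors have degree at most $rt \leq 2t^2$. Since $L \geq t$, their number is at most $2^{dr} \cdot 2^{rt+t+rL} \leq 2^{7dtL}$.
By Theorem~\ref{thm:RBG}, they have at most $(3t^2 \cdot 2^{7dtL})^{tL} \leq 2^{9dt^2L^2}$ zero-patterns.
Altogether $\log_2|\frakD| \leq 10dt^2L^2$, and it remains to note that $L \leq 5t^2p^{-4}e^{\eps pd/2}$.
\end{proof}

We now apply Theorem~\ref{thm:container} to a random set system.

\begin{lemma}\label{lemma:random}
For every $0<\gamma<\frac{1}{10}$ there exist integers $\ell \geq 2$ and $n_0 \geq 1$ such that for every $n \geq n_0$ and every field $\Fset$, some $n$-vertex graph $G$ satisfies $\chi_f(\overline{G}) \leq \ell$ and $\minrank_\Fset(G)>(1-4\gamma) \cdot \ell \ln n$.
\end{lemma}

\begin{proof}
Put $\eps=\gamma^3/8$, and let $p_0$ be given by Theorem~\ref{thm:container}.
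Choose $\ell$ so large that $p=\frac{1}{(1-\gamma)\ell}$ satisfies $p \leq p_0$ and $(1-p)^{1+\eps} \geq e^{-(1+\gamma)p}$. This is possible because $\eps<\gamma$.
For a large $n$, let
\[d=\Big\lceil \frac{4\ln n}{\gamma^2 p} \Big\rceil \mbox{~~~~and~~~~} t=\lfloor (1-4\gamma) \cdot \ell \ln n \rfloor.\]
Draw $B_1,\ldots,B_n \subseteq [d]$ independently from $\mu_p$, and let $G$ be the graph on $[n]$ in which distinct $i$ and $j$ are adjacent if $B_i \cap B_j \neq \emptyset$.

By the Chernoff bound, each $B_i$ has fewer than $(1-\gamma)pd=d/\ell$ elements with probability at most $e^{-\gamma^2pd/2} \leq n^{-2}$. So with probability $1-o(1)$ all the sets have size at least $d/\ell$, and in particular are nonempty.
In that case, giving weight $\ell/d$ to the clique $\{i \mid x \in B_i\}$ for each $x \in [d]$ shows that $\chi_f(\overline{G}) \leq \ell$.

Let $\frakD$ be the collection from Theorem~\ref{thm:container}. Since $\eps pd \leq \frac{\gamma}{2}\ln n+1$, we have $\log_2|\frakD|=O(n^{\gamma/2}\ln^7 n)$, with a constant that depends only on $\gamma$.
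Since $(1+\gamma)(1-4\gamma) \leq (1-\gamma)(1-2\gamma)$, every $\calD \in \frakD$ satisfies
\[\mu_p(\calD) \geq e^{-(1+\gamma)pt} \geq n^{-1+2\gamma}.\]
The probability that some $\calD \in \frakD$ contains none of $B_1,\ldots,B_n$ is thus at most $|\frakD| \cdot e^{-n^{2\gamma}}=o(1)$, uniformly in $\Fset$.
By Item~\ref{con:1} of Theorem~\ref{thm:container}, with probability $1-o(1)$ the system $\calF=\{B_1,\ldots,B_n\}$ has $\minrank_\Fset(\overline{K(\calF)}) \geq t+1$. As $\overline{K(\calF)}$ is isomorphic to an induced subgraph of $G$, the lemma follows.
\end{proof}

\begin{remark}\label{remark:topology}
With probability $1-o(1)$, the graph $\overline{G}$ above contains no copy of $K_{2\ell,2\ell}$. Indeed, a copy would give a set $X \subseteq [d]$ that contains $2\ell$ of the $B_i$ and is disjoint from $2\ell$ others. This has probability at most $2^d n^{4\ell}(1-p)^{2\ell d} \leq (2/e)^d$.
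The bounds of~\cite{Haviv19,AM21} are all dominated by the cross-index bound, and if the latter has value $\tau$ then the graph contains $K_{\lfloor \tau/2 \rfloor,\lceil \tau/2 \rceil}$ (see~\cite[Theorem~1 and Section~2.1]{AM21}). So these bounds stay below the constant $4\ell$, while the minrank grows logarithmically with $n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We may assume that $\delta<\frac12$. Let $\ell$ and $n_0$ be given by Lemma~\ref{lemma:random} for $\gamma=\delta/5$, and put $c=\max(\ell/\gamma,n_0)$.
Given $n$ and $k$, let $r=\lfloor k/\ell \rfloor$. Then $(1-\gamma)k \leq r\ell \leq k$ and $\lfloor n/r \rfloor \geq \lfloor 2n/k \rfloor \geq n/k \geq n_0$.
Write $n$ as a sum of $r$ integers, each at least $n/k$, and let $G$ be the disjoint union of graphs of these orders given by Lemma~\ref{lemma:random}.
Combining their fractional clique covers gives $\chi_f(\overline{G}) \leq r\ell \leq k$. By the additivity of the minrank,
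\[\minrank_\Fset(G) \geq (1-4\gamma) \cdot r\ell \ln(n/k) \geq (1-\delta) \cdot k\ln(n/k). \qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Each of the three parameters satisfies $f^*(G) \leq \chi_f(\overline{G})$ and, by~\eqref{eq:sandwich}, $f(G) \geq \minrank_\Fset(G)$, where for the clique cover number any field will do. The first item thus follows from Lemma~\ref{lemma:upper} and Theorem~\ref{thm:gap}.
For the second, note that $1 \leq f^*(G) \leq n$, so Lemma~\ref{lemma:upper} with $k=f^*(G)$ gives $f(G)/f^*(G) \leq 1+\ln n$. Theorem~\ref{thm:gap} with $k=\ln n$ provides graphs whose ratio is at least $(1-o(1))\ln n$.
\end{proof}

\end{document}
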